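\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Deep network interpolation with non-polynomial activations:\\ a short proof and the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Madden says that a feedforward neural network with $L\ge2$ hidden layers and fewer than $2\sqrt{2nd'}+d'+L$ neurons can interpolate $n$ generic points of $\R^d\times\R^{d'}$, provided its activations are analytic and non-polynomial near some point. We give a short, self-contained proof, valid for every data set with distinct inputs. In place of the original combinatorial analysis of a determinant, we write down $n$ tangent vectors to the network that vanish to orders $0,1,\ldots,n-1$ as functions of the input. One further argument with the same functions lowers the leading term to $2\sqrt{nd'}$, which is optimal for continuously differentiable activations.
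\end{abstract}

\section{Introduction}

The question of how much data a network of neurons can store is almost as old as the perceptron, and its mathematical study goes back at least to \cite{cover1965}. For a feedforward neural network (FNN) with real outputs, it asks how many neurons are needed to fit $n$ pairs $(x_i,y_i)\in\R^d\times\R^{d'}$ exactly. There are $nd'$ equations to satisfy, and two adjacent layers of width $m$ are joined by $m^2$ weights. So, with at least two hidden layers, one hopes for a number of neurons of order $\sqrt{nd'}$.

\citet[Thm.~6.1]{madden2024deep} confirmed this in great generality. Suppose there are $L\ge2$ hidden layers, each activation is real analytic and nonconstant near some point, and the last two are not polynomials there. Then fewer than $2\sqrt{2nd'}+d'+L$ neurons suffice for generic data. The difficulty is to show that a Jacobian has rank $n$. Madden does this by truncating the activations to polynomials, expanding a minor with the Cauchy--Binet and Leibniz formulas, isolating a surviving monomial through several inductions, and passing back to analytic functions.

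We replace all of that by division with remainder. Finite differences of $m$ neurons in one layer behave like $1,t,\ldots,t^m$ near $t=0$. Feed multiples of the last of these to $K$ neurons in the next layer. Varying their weights then produces functions that behave like
\[
t^j(t^m)^q,\qquad 0\le j<m,\quad 0\le q<K.
\]
Every exponent below $mK$ occurs. Hence, on inputs scaled to be small, the Jacobian reduces to a small perturbation of a Vandermonde matrix.

\subsection{Results}

Lemma~\ref{lma:orders} makes this observation precise. From it we obtain conditions on the widths that suffice for interpolation, for three layers in Theorem~\ref{thm:three} and for any depth in Theorem~\ref{thm:deep}. These contain Theorems~4.4 and~5.4 of \cite{madden2024deep}. Choosing the widths gives Madden's main theorem, with the same bound, as Theorem~\ref{thm:sufficient}. Throughout, the inputs need only be distinct and the labels are arbitrary. The only tools beyond one-variable calculus are the Vandermonde determinant and the inverse function theorem.

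Two further results are not needed for that proof. Theorem~\ref{thm:necessary} shortens Madden's lower bound argument and raises its leading term from $\sqrt{2nd'}$ to $2\sqrt{nd'}$. Theorem~\ref{thm:sharp} gives an upper bound with the same leading term, closing the gap of a factor of two left in that paper.

\subsection{Related work}

Bounds of order $\sqrt{nd'}$ were first obtained for particular activations. \cite{huang2003} fitted the data to arbitrary accuracy with $2\sqrt{(d'+2)n}$ hidden sigmoid neurons, and \cite{yun2019} fitted them exactly with two ReLU layers whose widths satisfy $4\lfloor m_1/4\rfloor\lfloor m_2/(4d')\rfloor\ge n$. For general analytic activations, the only earlier proof known to us is that of \cite{madden2024deep}. We keep its outline: project the inputs to a line, give the early layers width one, and differentiate with respect to the last hidden layer at a rank-one weight matrix. Our contribution is the choice of that matrix and the resulting rank argument. We neither use nor reprove the intermediate rank theorems of that paper.

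The separate ingredients are familiar. Placing the bias where no derivative vanishes, and extracting monomials by differences in the weight, is standard in approximation theory \citep{leshno1993,mhaskar1996,pinkus1999}. Projection to a line followed by a Vandermonde argument gives interpolation with one hidden layer of width $n$; see \cite{constantinescu2023}, who refine Theorem~5.1 of \cite{pinkus1999}. The splitting of $t^r$ as $t^j(t^m)^q$ is the device by which \cite{paterson1973} evaluate a polynomial of degree $n$ with $O(\sqrt n)$ nonscalar multiplications.

To pass from a Jacobian of full rank to interpolation, we subtract two copies of a layer. This idea appears in \cite{bubeck2020} and, for smooth activations, in \cite{zhang2021} and \cite{madden2024two}. Theorem~\ref{thm:sharp} shows that in our construction a single neuron can replace the second copy.

\subsection{Organization}

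Section~\ref{sec:prelims} records two elementary lemmas. Section~\ref{sec:model} fixes the model and proves the lower bound. Sections~\ref{sec:three} and~\ref{sec:deep} treat three layers and greater depth. Section~\ref{sec:count} counts neurons, which completes the proof of the main theorem, and then obtains the sharp constant.

\section{Preliminaries}
\label{sec:prelims}

A function $f$, smooth near $0\in\R$, has \emph{order} $r\ge0$ if $f(t)=ct^r+O(t^{r+1})$ as $t\to0$, with $c\ne0$. Orders add under multiplication. If $f$ has order $q$ and $g$ has order $m\ge1$, then $f\circ g$ has order $mq$.

Call $f$ \emph{normalized} if it is smooth near $0$ and $f^{(j)}(0)\ne0$ for all $j\ge0$. In that case $f'$ is normalized too. If $f$ is real analytic and not a polynomial on an open interval, then each $f^{(j)}$ has only countably many zeros there. For any $\eta$ in the interval outside the union of these zero sets, $f(\eta+\cdot)$ is normalized. Since the shift can be absorbed in the biases, \emph{we may and do assume that every such activation is normalized.}

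\begin{lemma}
\label{lma:diff}
If $f$ is normalized and $j\ge0$, then
\[
(\Delta_jf)(t):=\sum_{k=0}^j(-1)^{j-k}\binom jk f(kt)
\]
has order $j$.
\end{lemma}
\begin{proof}
We have $\Delta_0f=f(0)\neq0$. For $j\ge1$ and small $t$, applying the fundamental theorem of calculus $j$ times gives
\[
(\Delta_jf)(t)=t^j\int_{[0,1]^j}f^{(j)}\big((s_1+\cdots+s_j)t\big)\,ds=f^{(j)}(0)\,t^j+O(t^{j+1}).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lma:vander}
Let $T$ be a vector space of smooth functions on an interval around $0$, containing a function of each order $0,\ldots,n-1$. Let $x_1,\ldots,x_n\in\R^d$ be distinct. Then there are arbitrarily small $w\in\R^d$ such that $f\mapsto(f(w^\top x_i))_{i=1}^n$ maps $T$ onto $\R^n$.
\end{lemma}
\begin{proof}
Take $u$ outside the hyperplanes $(x_i-x_j)^\perp$, $i\ne j$, so that the numbers $\tau_i=u^\top x_i$ are distinct. For $0\le r<n$, take $f_r\in T$ with $f_r(t)=t^r+O(t^{r+1})$. As $\eps\to0$, the matrix $[\eps^{-r}f_r(\eps\tau_i)]_{i,r}$ tends to the invertible Vandermonde matrix $[\tau_i^r]_{i,r}$. So $w=\eps u$ works for all small $\eps>0$.
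\end{proof}

We use the inverse function theorem in the following form. If a map $F$ between finite-dimensional spaces is $C^1$ near $0$ and $DF(0)$ is onto, then the image of every neighborhood of $0$ contains a neighborhood of $F(0)$.

\section{The FNN model}
\label{sec:model}

Let $L\ge2$ and $m_0=d$. An $(L+1)$-layer FNN with activations $\psi_1,\ldots,\psi_L:\R\to\R$ and widths $m_1,\ldots,m_L\in\N$ sends $x\in\R^d$ to $V^\top h_L\in\R^{d'}$, where
\[
h_0=x,\qquad h_\ell=\psi_\ell\big(W_\ell^\top h_{\ell-1}+b_\ell\big)\quad(1\le\ell\le L).
\]
The activations act entrywise, and the parameters are $W_\ell\in\R^{m_{\ell-1}\times m_\ell}$, $b_\ell\in\R^{m_\ell}$ and $V\in\R^{m_L\times d'}$. The number of neurons, outputs included, is $m_1+\cdots+m_L+d'$.

We call the FNN \emph{$n$-interpolating} if, for all distinct $x_1,\ldots,x_n\in\R^d$ and all $y_1,\ldots,y_n\in\R^{d'}$, some choice of parameters sends each $x_i$ to $y_i$. Widening a layer preserves this property, since the new neurons can have zero outgoing weights. As in \cite{madden2024deep}, the FNN \emph{interpolates $n$ generic points} if the data sets it cannot fit lie in the zero set of a nonzero real analytic function. This is implied by being $n$-interpolating: use the polynomial $\prod_{i<j}\|x_i-x_j\|^2$.

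\begin{theorem}
\label{thm:necessary}
Suppose an $(L+1)$-layer FNN with $C^1$ activations and $N$ neurons interpolates $n$ generic points. Then $s=N-L-d'$ satisfies
\[
nd'\le \frac{s^2}{4}+\big(\max\{d,d'\}+2\big)s+d+d'+2L-1.
\]
In particular, $N\ge2\sqrt{nd'}-O(1)$ for fixed $d,d',L$.
\end{theorem}
\begin{proof}
The exceptional data sets form a null set, so by Fubini's theorem there are inputs for which almost all labels in $\R^{nd'}$ are attained. A $C^1$ map into a space of higher dimension has null image. Hence the number of parameters,
\[
P=dm_1+\sum_{\ell<L}m_\ell m_{\ell+1}+\sum_{\ell\le L}m_\ell+d'm_L,
\]
is at least $nd'$. Expand $P$ in the variables $a_\ell=m_\ell-1\ge0$, whose sum is $s$. The constant term is $d+d'+2L-1$. Each linear coefficient is $d+2$, $3$ or $d'+2$. The quadratic part is
\[
\sum_{\ell<L}a_\ell a_{\ell+1}\le\Big(\sum_{\ell\text{ odd}}a_\ell\Big)\Big(\sum_{\ell\text{ even}}a_\ell\Big)\le\frac{s^2}4.\qedhere
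\]
\end{proof}

Weakening $s^2/4$ to $s^2/2$ and solving for $N$ gives exactly the bound in Theorem~3.1 of \cite{madden2024deep}.

\section{Three layers}
\label{sec:three}

Let $L=2$, let the activations $\psi=\psi_1$ and $\phi=\psi_2$ be normalized, and fix $m,K\in\N$. Our networks depend on the input only through a scalar $t=w^\top x$, and their first layer computes $\psi(t),\psi(2t),\ldots,\psi(mt)$. By the choice of its weights and bias, a neuron in the second layer can then compute $\phi(f(t))$ for any $f$ in the finite-dimensional space
\[
E=\spn\{1,\psi(t),\psi(2t),\ldots,\psi(mt)\}.
\]
This space contains $\Delta_0\psi,\ldots,\Delta_m\psi$. Put $g=\Delta_m\psi$, which has order $m$. We use the $K$ neurons $\phi(kg+p_k)$, $0\le k<K$, with $p=(p_0,\ldots,p_{K-1})\in E^K$. The directional derivatives of their sum at $p=0$, as functions of $t$ near $0$, form the space
\[
T=\Big\{\sum_{k=0}^{K-1}p_k\cdot\phi'(kg)\ \Big|\ p\in E^K\Big\}.
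\]

\begin{lemma}
\label{lma:orders}
The space $T$ contains a function of each order $0,\ldots,mK-1$.
\end{lemma}
\begin{proof}
Write the desired order as $j+mq$ with $0\le j<m$ and $0\le q<K$, and consider
\[
(\Delta_j\psi)\cdot\big((\Delta_q\phi')\circ g\big)=\sum_{k=0}^q(-1)^{q-k}\binom qk(\Delta_j\psi)\cdot\phi'(kg).
\]
The right side lies in $T$, and the left side has order $j+mq$ by Lemma~\ref{lma:diff}.
\end{proof}

\begin{theorem}
\label{thm:three}
Suppose that each of $\psi$ and $\phi$ is real analytic and non-polynomial near some point. If $mK\ge n$, then the three-layer FNN with activations $(\psi,\phi)$ and widths $(m,(d'+1)K)$ is $n$-interpolating.
\end{theorem}
\begin{proof}
Let $x_1,\ldots,x_n$ be distinct. By Lemmas~\ref{lma:orders} and~\ref{lma:vander}, there is $w$ such that evaluation at the points $t_i=w^\top x_i$ maps $T$ onto $\R^n$. As $g(0)=0$, we can take $w$ so small that $\phi$ is smooth near every $kg(t_i)$, $0\le k<K$. The map
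\[
F:E^K\to\R^n,\qquad F(p)=\Big(\sum_{k=0}^{K-1}\phi\big(kg(t_i)+p_k(t_i)\big)\Big)_{i=1}^n,
\]
is then smooth near $0$, and $DF(0)$ is onto by the choice of $w$. So the image of $F$ contains a neighborhood of $F(0)$, and every $z\in\R^n$ can be written as
\[
z=\lambda\big(F(p)-F(0)\big)\qquad\text{with }\lambda>0,\ p\in E^K.
\]
Apply this to each of the $d'$ coordinates of the labels. Each coordinate needs $K$ neurons for its own $F(p)$, all coordinates share $K$ neurons for $F(0)$, and the factors $\pm\lambda$ are the output weights.
\end{proof}

\section{Four or more layers}
\label{sec:deep}

Since Theorem~\ref{thm:three} holds for all distinct inputs, any earlier layers only have to keep the inputs apart. From now on we make Madden's assumption on the activations:
\begin{itemize}
\item[(A)] each of $\psi_1,\ldots,\psi_{L-2}$ is real analytic and nonconstant near some point, and each of $\psi_{L-1},\psi_L$ is real analytic and non-polynomial near some point.
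\end{itemize}
Madden calls the first $L-2$ activations ``nontrivial''. This has to mean nonconstant, since a constant activation makes the whole network constant.

\begin{lemma}
\label{lma:apart}
If $\sigma$ is real analytic and nonconstant near some point, then a single neuron with activation $\sigma$ can map any finite set of inputs injectively to $\R$.
\end{lemma}
\begin{proof}
Choose the bias $b$ in an interval of analyticity with $\sigma'(b)\ne0$, so that $\sigma$ is injective near $b$. Then choose $w$ such that the numbers $w^\top x_i$ are distinct and sufficiently small.
\end{proof}

\begin{theorem}
\label{thm:deep}
Let $L\ge2$ and assume {\upshape(A)}. Every $(L+1)$-layer FNN with $m_L\ge(d'+1)\lceil n/m_{L-1}\rceil$ is $n$-interpolating.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lma:apart} to one neuron in each of the first $L-2$ layers in turn, and Theorem~\ref{thm:three} to the remaining layers.
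\end{proof}

For $d'=1$ the condition is $m_L\ge2\lceil n/m_{L-1}\rceil$. It follows from the condition $m_L\ge2\lceil n/(m_{L-1}-1)\rceil$ assumed in Theorems~4.4 and~5.4 of \cite{madden2024deep}.

\section{Necessary and sufficient number of neurons}
\label{sec:count}

To obtain the main theorem, it remains to choose the widths.

\begin{theorem}
\label{thm:sufficient}
Let $n,d,d',L\in\N$ with $L\ge2$, and assume {\upshape(A)}. There is an $(L+1)$-layer FNN with activations $(\psi_\ell)$ and fewer than
\[
2\sqrt{2nd'}+d'+L
\]
neurons, outputs included, that is $n$-interpolating. In particular, it interpolates $n$ generic points of $\R^d\times\R^{d'}$.
\end{theorem}
\begin{proof}
If $n\le2d'$, take the widths $(1,\ldots,1,n)$. The first $L-1$ layers keep the inputs distinct by Lemma~\ref{lma:apart}. By Lemma~\ref{lma:diff}, the span of the $n$ functions $\psi_L(kt)$, $0\le k<n$, contains a function of each order below $n$. So, by Lemma~\ref{lma:vander}, the output weights alone can fit any labels. There are $n+d'+L-1$ neurons, and $n\le\sqrt{2nd'}$.

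If $n>2d'$, put $\kappa=\sqrt{n/(2d')}$, $K=\lceil\kappa\rceil\ge2$ and $m=\lceil n/K\rceil$. The widths $(1,\ldots,1,m,(d'+1)K)$ suffice by Theorem~\ref{thm:deep}. We have
\[
\frac nK+2d'K=2\sqrt{2nd'}+\frac{2d'(K-\kappa)^2}{K}<2\sqrt{2nd'}+d'.
\]
Since $m<n/K+1$ and $(d'+1)K\le2d'K-d'+1$, the last two hidden layers have fewer than $2\sqrt{2nd'}+2$ neurons. The other layers have $L-2+d'$.
\end{proof}

This completes the proof of Madden's theorem. We now improve the constant by removing the subtracted copy $F(0)$ from the proof of Theorem~\ref{thm:three}. The point is that the next finite difference, $(\Delta_K\phi)\circ g$, needs only one more neuron and already vanishes to order $mK\ge n$.

We use two classical facts about divided differences \citep[see][]{deboor2005}. For distinct nodes $t_1,\ldots,t_n$, the vector $(f[t_1,\ldots,t_{r+1}])_{r=0}^{n-1}$ is obtained from $(f(t_i))_{i=1}^n$ by an invertible triangular linear map. If $f$ is smooth on an interval containing the nodes, the Hermite--Genocchi formula says that
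\begin{equation}
\label{eq:hg}
f[t_1,\ldots,t_{r+1}]=\int_{S_r}f^{(r)}\Big(t_1+\sum_{j=1}^rs_j(t_{j+1}-t_1)\Big)\,ds,
\end{equation}
where $S_r=\{s\in[0,1]^r\mid s_1+\cdots+s_r\le1\}$ has volume $1/r!$. For $r=0$ the right side means $f(t_1)$.

\begin{theorem}
\label{thm:sharp}
Let $L\ge2$ and assume {\upshape(A)}. Every $(L+1)$-layer FNN with $m_L\ge d'\lceil n/m_{L-1}\rceil+1$ is $n$-interpolating. Consequently, fewer than $2\sqrt{nd'}+2d'+L$ neurons suffice.
\end{theorem}
\begin{proof}
For the first claim, Lemma~\ref{lma:apart} lets us take $L=2$. Use the notation of Section~\ref{sec:three} with $m=m_1$ and $K=\lceil n/m\rceil$. For $p\in E^K$, put
\[
H_p(t)=\phi(Kg(t))+\sum_{k=0}^{K-1}(-1)^{K-k}\binom Kk\phi\big(kg(t)+p_k(t)\big).
\]
This is smooth in $(p,t)$ near $(0,0)$. Choose $u$ such that the numbers $\tau_i=u^\top x_i$ are distinct. Let $J(p,\eps)\in\R^n$ consist of the right sides of \eqref{eq:hg} for $0\le r<n$, with $f=H_p$ and $t_i=\eps\tau_i$. Then $J$ is smooth near $(0,0)$, and $J(p,0)$ lists the Taylor coefficients of $H_p$ at $0$ of degrees $0,\ldots,n-1$.

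The function $H_0=(\Delta_K\phi)\circ g$ has order $mK\ge n$, so $J(0,0)=0$. The binomial coefficients are nonzero, so the directional derivatives of $H_p$ at $p=0$ again form the space $T$. By Lemma~\ref{lma:orders}, the range of $D_pJ(0,0)$ therefore contains a triangular basis of $\R^n$. Thus $(p,\eps)\mapsto(J(p,\eps),\eps)$ has surjective derivative at the origin, and its image contains a neighborhood of $0\in\R^{n+1}$.

Fix a small $\eps>0$. As $p$ varies, $J(p,\eps)$ covers a neighborhood of $0\in\R^n$. The nodes $\eps\tau_i$ are distinct, so the same is true of $(H_p(\eps\tau_i))_{i=1}^n$. With $w=\eps u$, scaling the output weights now gives every vector of $\R^n$. Each output coordinate uses $K$ neurons of its own and all share the neuron $\phi(Kg)$, which proves the first claim.

For the second claim, take $m=\lceil\sqrt{nd'}\rceil$ and $K=\lceil\sqrt{n/d'}\rceil$, so that $mK\ge n$. The widths $(1,\ldots,1,m,d'K+1)$ give $m+d'K+d'+L-1<2\sqrt{nd'}+2d'+L$ neurons.
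\end{proof}

For $C^1$ activations satisfying (A) and fixed $d,d',L$, Theorems~\ref{thm:necessary} and~\ref{thm:sharp} show that the least number of neurons is $2\sqrt{nd'}+O(1)$. This holds both for generic data and for all data with distinct inputs.

\section{Conclusion}

The sufficiency of $O(\sqrt{nd'})$ neurons comes from the fact that orders of vanishing add under products and multiply under composition. Layers of widths $m$ and $K$ therefore reach every order below $mK$, and distinct inputs can be scaled until only these orders matter. This proves Madden's theorem with no genericity assumption beyond distinctness, and it leads to the optimal leading constant. Like the original, the argument uses only the last two hidden layers to store data. It does not determine the capacity of a network with many wide layers, and it gives no bound on the size of the weights.

\end{document}
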